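# How many communities does SoS-modularity find? A sharp threshold and a $T/\log T$ law in multi-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum of squared adjacency matrices modularity (SoS-modularity) was proposed by Qing (2024) for scoring partitions of a multi-layer network and choosing the number of communities. Its support so far is numerical. We describe its maximizer under the multi-layer stochastic block model with $n$ nodes and $T$ layers of bounded average degree, for $1\ll T\ll n\log n$. A community stays in one piece above an explicit per-layer degree, and this threshold does not decrease with $T$. For two symmetric communities it is the Kesten–Stigum threshold of a single layer. Below the threshold, under a weak assortativity condition, all but $o(n)$ nodes of the community are divided into $(\kappa+o(1))T/\log T$ groups of asymptotically equal size, with an explicit constant $\kappa$. Thus more layers produce more spurious communities. Deleting the diagonal of the aggregation matrix prevents this shattering. The same proof determines the optimal value and the group sizes for ordinary modularity at every resolution $\gamma>1$ on sparse random graphs of diverging degree.

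## 1. Introduction

A multi-layer network records several kinds of relations among the same nodes. Its main attraction for community detection is that layers too sparse to be useful alone can be informative together. Most methods for combining layers take the number of communities $K$ as an input, so a rule for choosing $K$ is also needed.

The standard model for this problem is the multi-layer stochastic block model (MLSBM). Lei and Lin (2023) showed that spectral clustering of the debiased sum of squared adjacency matrices $S$ is consistent for layers of any fixed average degree once $T\gg\log n$. Lei et al. (2024) gave evidence that its density requirement is nearly optimal among efficient methods. Qing (2024) regularized $S$, and proposed choosing $K$ by maximizing SoS-modularity. This is the modularity of Newman and Girvan (2004) applied to the sum of squares $\tilde S$ without debiasing.

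For one layer, Bickel and Chen (2009) and Zhao et al. (2012) gave conditions for the consistency of modularity with a given number of groups. McDiarmid and Skerman (2020) found its order of magnitude on Erdős–Rényi graphs. Koshelev (2026) and Bhamidi et al. (2026) studied its value and its landscape in planted partition models. Reichardt and Bornholdt (2006) introduced a resolution parameter, and Arenas et al. (2008) observed that self-loops also change the resolution. Lancichinetti and Fortunato (2011) showed that a high resolution splits random subgraphs. To our knowledge, the number and size of the resulting pieces have not been determined, even for one layer. Table 1 summarizes this work.

**Table 1.** Closest earlier results.

| References | Criterion | Result |
|---|---|---|
| Bickel and Chen (2009), Zhao et al. (2012) | Modularity | Consistency with a given number of groups |
| McDiarmid and Skerman (2020) | Modularity | Order of the optimal value on random graphs |
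| Lancichinetti and Fortunato (2011) | Modularity at high resolution | Splitting occurs |
| Qing (2024) | SoS-modularity | Simulations with $K=3$ |
| This work | SoS-modularity; modularity at resolution $\gamma>1$ | Threshold; number, size and value of the optimal groups |

We ask whether SoS-modularity benefits from additional layers as spectral clustering does, and what it returns when it does not. Our contributions are as follows.

1. We give a sharp criterion for the consistency of its maximizer. The criterion does not involve the number of layers (Theorem 1).
2. We describe the maximizer below the threshold. It shatters communities into order $T/\log T$ groups, and we find the constant (Theorem 2). This is our main result.
3. We show that the debiased version of SoS-modularity does not shatter (Corollary 2).
4. We solve the corresponding problem for single-layer modularity at resolution $\gamma>1$. As a consequence, on a graph with no communities, every $\gamma>1$ is asymptotically a fixed point of Newman's (2016) resolution update when the number of groups is left free (Corollary 3).

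We write whp for "with probability tending to one as $n\to\infty$". In such statements, $o(\cdot)$ terms are bounded by deterministic sequences, uniformly over the sets and partitions being quantified. A prime denotes transposition, and $|z|$ is the $\ell_1$ norm of a vector.

## 2. Multi-layer stochastic block model

**Definition 1 (MLSBM).** The node set $[n]$ is divided into communities $\mathcal C_1,\dots,\mathcal C_K$, and $\ell(i)$ is the label of node $i$. For $l\in[T]$, let $\tilde B_l\in[0,1]^{K\times K}$ be symmetric. The adjacency matrices $A_l$ are symmetric with zero diagonal, and the entries
$$A_l(i,j)\sim\mathrm{Bernoulli}\big(\rho\tilde B_l(\ell(i),\ell(j))\big),\qquad i<j,\ l\in[T],$$
are independent.

### 2.1. SoS-modularity and its effective resolution

Let $\tilde S=\sum_lA_l^2$, and let $S$ be $\tilde S$ with its diagonal set to zero. Put $k_i=\sum_j\tilde S(i,j)$ and $2m=\sum_ik_i$. The SoS-modularity of a partition $\mathcal P$ of $[n]$ into *groups* is
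$$Q_{SoS}(\mathcal P)=\frac1{2m}\sum_{G\in\mathcal P}\sum_{i,j\in G}\Big(\tilde S(i,j)-\frac{k_ik_j}{2m}\Big).$$

A *family* $\mathcal R$ is a collection of disjoint nonempty node sets, and $\|\mathcal R\|$ is the number of nodes it covers. We write $ij\in\mathcal R$ for an unordered pair of distinct nodes lying in a common set of $\mathcal R$. Define
$$W(\mathcal R)=\sum_{ij\in\mathcal R}\Big(S(i,j)-\frac{k_ik_j}{2m}\Big).$$
Then $Q_{SoS}(\mathcal P)=Q_0+W(\mathcal P)/m$, where $Q_0$ is the score of the partition into singletons. So it suffices to maximize $W$.

**Assumption 1.** $K$ is fixed and $|\mathcal C_a|/n\to\pi_a>0$. Moreover, $T^{-1}\sum_l\tilde B_l\pi\to\beta$ and $T^{-1}\sum_l\tilde B_l\,\mathrm{diag}(\pi)\tilde B_l\to\Sigma$, with $\Sigma_{aa}>0$ for all $a$.

**Assumption 2.** $n\rho\to d\in(0,\infty)$, $T\to\infty$ and $T=o(n\log n)$.

The limits $\beta$ and $\Sigma$ always exist along subsequences. The eigenvalue condition on $\sum_l\tilde B_l^2$ in Lei and Lin (2023) and Qing (2024) makes $\Sigma$ positive definite. The upper bound on $T$ says exactly that $T/\log T=o(n)$. Set
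$$\Delta=n^2\rho^2T,\qquad L=\log\Delta,\qquad s_0=nL/\Delta,$$
so that $\Delta\to\infty$ and $s_0\to\infty$. Finally, define
$$r=\Sigma\pi+\frac{\beta}{d},\qquad P=\frac{rr'}{\pi'r},\qquad \Gamma=\Sigma-P,\qquad \gamma_{ab}=\frac{P_{ab}}{\Sigma_{ab}}\in(0,\infty].\tag{1}$$
We call $\gamma_{ab}$ the *effective resolution*. It is the ratio of the penalty to the expected weight for a pair of nodes in $\mathcal C_a\times\mathcal C_b$. The term $\beta/d$ comes from the diagonal of $\tilde S$.

### 2.2. Consistency of SoS-modularity in MLSBM

For a node set $G$, let $y_G=(|G\cap\mathcal C_a|/n)_{a\in[K]}$. Put $F(\mathcal P)=\sum_{G\in\mathcal P}y_G'\Gamma y_G$.

**Lemma 1.** Under Assumptions 1 and 2, whp every partition satisfies $W(\mathcal P)\le\frac{n\Delta}{2}(F(\mathcal P)+o(1))$. For any deterministic sequence of partitions, equality holds whp.

A partition is *$\varepsilon$-correct* if it agrees with the true partition after at most $\varepsilon n$ nodes are deleted. An estimator is *consistent* if it is $o(1)$-correct whp. The next theorem is the analogue of the sign conditions of Bickel and Chen (2009) and Zhao et al. (2012).

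**Theorem 1.** Suppose Assumptions 1 and 2 hold. Let $\hat{\mathcal P}$ maximize $Q_{SoS}$, either over all partitions or over those with at most $K_C$ groups, for a fixed cap $K_C>K$.

(a) If $\gamma_{aa}<1$ for all $a$ and $\gamma_{ab}>1$ for all $a\ne b$, then $\hat{\mathcal P}$ is consistent.

(b) If $\gamma_{aa}>1$ for some $a$, or $\gamma_{ab}<1$ for some $a\neq b$, then for some fixed $\varepsilon>0$, whp $\hat{\mathcal P}$ is not $\varepsilon$-correct.

(c) If $\gamma_{aa}>1$ for some $a$ and $\gamma_{ab}>1$ for all pairs $a\ne b$, then whp the capped maximizer has exactly $K_C$ groups.

Suppose $K\ge2$ and $\Sigma$ is positive definite. Then $\gamma_{aa}$ is a convex function of $1/d$ that tends to infinity, and by Cauchy–Schwarz it is below $1$ at $1/d=0$. Hence each community has a critical density $d_a^*$ such that $\gamma_{aa}>1$ exactly when $d<d_a^*$.

**Remark 1.** Qing (2024) maximizes $Q_{SoS}$ over a list of spectral partitions. In case (a), the proof shows that every partition scoring within $o(1)$ of the truth is consistent. Moving $o(n)$ nodes changes the score by $o(1)$, so that rule selects a consistent partition whenever its list contains one. Our negative results concern the criterion itself: a short list may omit the partitions that beat the truth.

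## 3. The number of communities found in multi-layer networks

Lemma 1 works at scale $n\Delta$, where all fine partitions of a community have the same score. The number of groups is decided at the much smaller scale $nL$. Two components are needed at this scale: an upper bound valid for all partitions, and a partition that attains it.

Let $I=\{a:\gamma_{aa}<1\}$ and $J=\{a:\gamma_{aa}>1\}$. Put $h(x)=x\log x-x+1$. For $a\in J$, define $x_a>1$, $g_a$ and $z_a^*$ by
$$\frac{x_a-1}{\log x_a}=\gamma_{aa},\qquad g_a=\frac1{\log x_a}=\frac{x_a-\gamma_{aa}}{h(x_a)},\qquad z_a^*=\frac{2}{\Sigma_{aa}h(x_a)}.\tag{2}$$
Set $g_a=0$ for $a\notin J$. The function $\phi(t)=t(e^{1/t}-1)$ decreases from $\infty$ to $1$ on $(0,\infty)$, and
$$\phi(g_a)=\gamma_{aa},\qquad \frac{d\phi}{dt}(g_a)=-h(x_a)\qquad(a\in J).\tag{3}$$
For a node set $G$, let $z_G=(|G\cap\mathcal C_a|/s_0)_{a\in[K]}$. For $f\in(0,\infty)^K$, define
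$$\Psi_f(z)=f'z+\frac12\sum_{a,b}\big(\phi(\min(f_a,f_b))\Sigma_{ab}-P_{ab}\big)z_az_b .$$
Call a family *admissible* if it has at most $\Delta$ sets, each of size at most $Ls_0$.

**Lemma 2.** Suppose Assumptions 1 and 2 hold, and fix $f\in(0,\infty)^K$. Whp the following hold.

(a) Every admissible family satisfies
$$W(\mathcal R)\le s_0L\sum_{G\in\mathcal R}\big(\Psi_f(z_G)+o(|z_G|^2)\big)+o(nL).$$

(b) Every family of sets of size at least $Ls_0$ satisfies
$$W(\mathcal R)\le s_0L\sum_{G\in\mathcal R}\big(\tfrac12z_G'\Gamma z_G+o(|z_G|^2)\big)+o(nL).$$

**Lemma 3.** Under Assumptions 1 and 2, whp, for every $a\in J$, every set $V\subseteq\mathcal C_a$ has a partition $\mathcal R$ with $W(\mathcal R)\ge g_aL|V|-o(nL)$.

The proof of Lemma 3 uses a second moment over partitions, as in Achlioptas and Naor (2005). We restrict it to "flat" partitions in the spirit of Balister et al. (2019), and boost it by concentration following Frieze (1990). Kang and McDiarmid (2010) treated the related problem of partitioning a random graph into sparse sets. An added difficulty here is that the entries of $S$ are dependent.

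**Theorem 2.** Suppose Assumptions 1 and 2 hold, $\gamma_{ab}>1$ for all $a\ne b$, $\gamma_{aa}\ne1$ for all $a$, and $J\neq\emptyset$. There are constants $\delta,M>0$ such that whp, for every maximizer of $Q_{SoS}$ over all partitions, the following hold after $o(n)$ nodes are deleted.

(a) Each community $\mathcal C_a$ with $a\in I$ is one group. Every other group has size between $\delta s_0$ and $Ms_0$. In particular, there are $\Theta(T/\log T)$ groups.

(b) Suppose also that $\gamma_{ab}>\max(\gamma_{aa},\gamma_{bb})$ for all distinct $a,b\in J$. Then every group lies within one community. Each $\mathcal C_a$ with $a\in J$ is divided into
$$(1+o(1))\,\frac{\pi_a\,d^2\,\Sigma_{aa}\,h(x_a)}{2}\cdot\frac{T}{\log T}$$
groups, each of size $(1+o(1))z_a^*s_0$.

If the condition in (b) holds and $I=\emptyset$, then whp $\max_{\mathcal P}W(\mathcal P)=(1+o(1))\,nL\sum_a\pi_ag_a$.

The constants have a simple interpretation. In a group of the optimal size, the choice of members supplies just enough entropy to raise the internal weight to $x_a$ times its mean. The first equation in (2) selects the factor that maximizes the gain per node.

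For the symmetric model, with assortative and disassortative layers mixed freely, the result takes the following form.

**Corollary 1.** Let $T\to\infty$ with $T=o(n\log n)$, and let the $K$ communities have equal sizes. Suppose layer $l$ has edge probability $\frac cn(1+(K-1)\lambda_l)$ within communities and $\frac cn(1-\lambda_l)$ between them, where $c>0$ is fixed and $T^{-1}\sum_l\lambda_l^2\to\lambda^2$. Assume $\lambda^2>0$ or $K=1$.

(a) If $(K-1)c\lambda^2>1$, the maximizer of $Q_{SoS}$ is consistent.

(b) If $(K-1)c\lambda^2<1$, then whp, after $o(n)$ nodes are deleted, it has $(\kappa+o(1))T/\log T$ groups of asymptotically equal size. Here
$$\kappa=\frac{c^2\big(1+(K-1)\lambda^2\big)h(x)}{2},\qquad \frac{x-1}{\log x}=\frac{1+1/c}{1+(K-1)\lambda^2}.$$

For $K=2$ the threshold is $c\lambda^2=1$. This is the Kesten–Stigum threshold, below which one layer of contrast $\lambda$ admits no estimator correlated with the truth (Mossel et al., 2015).

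For pure noise ($K=1$), we have $\kappa\approx0.95$ at $c=1$, $\kappa\approx0.98$ at $c=2$, and $\kappa\to1$ as $c\to\infty$. So at these degrees SoS-modularity finds about $T/\log T$ communities in $T$ independent Erdős–Rényi graphs.

**Remark 2.** The MLSBM simulations of Qing (2024) use $\pi=(0.5,0.2,0.3)$ and symmetrized uniform matrices $\tilde B_l$. This gives $\beta_a=\frac12$ and $\Sigma_{ab}=\frac14+\frac{1+\pi_a}{24}\mathbb 1(a=b)$. The off-diagonal conditions of Theorem 2 hold for every $d$, and
$$(d_1^*,d_2^*,d_3^*)\approx(22.5,\ 9.6,\ 11.4).$$
In the limit, this design therefore needs $n\rho$ above about $22.5$, regardless of the number of layers. This is in line with the settings of Simulation 2 there, which uses $n\rho=8$ for clustering but $n\rho=32$ for estimating $K$.

## 4. Consequences for other modularities

### 4.1. Debiased SoS-modularity

Define $Q^\circ$ as $Q_{SoS}$ with $S$ in place of $\tilde S$, including in the degrees. Define $\gamma^\circ_{ab}$ by (1) with $r=\Sigma\pi$.

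**Corollary 2.** Suppose Assumption 1 holds with $K\ge2$ and $\Sigma$ positive definite. Let $n\rho=O(1)$, $\Delta\to\infty$ and $\Delta=o(n\log n)$. Then $\gamma_{aa}^\circ<1$ for all $a$, and the maximizer of $Q^\circ$ is consistent provided $\gamma^\circ_{ab}>1$ for all $a\ne b$. This proviso always holds when $K=2$.

The proviso also holds in the models of Corollary 1 (with $K\ge2$) and Remark 2. For these models, debiasing replaces the per-layer threshold by the aggregate condition $n^2\rho^2T\to\infty$.

### 4.2. Single-layer modularity with a resolution parameter

For one graph, write $Q_\gamma=\mathrm{cov}-\gamma\,\mathrm{tax}$. Here $\mathrm{cov}$ is the fraction of edges inside groups, and $\mathrm{tax}=\sum_G(\sum_{i\in G}k_i/2m)^2$, with $k_i$ the ordinary degrees. Newman (2016) estimates the resolution by maximizing $Q_\gamma$ and then replacing $\gamma$ with
$$\gamma_{\rm new}=\frac{\omega_{\rm in}-\omega_{\rm out}}{\log\omega_{\rm in}-\log\omega_{\rm out}},\qquad \omega_{\rm in}=\frac{\mathrm{cov}}{\mathrm{tax}},\qquad\omega_{\rm out}=\frac{1-\mathrm{cov}}{1-\mathrm{tax}}.$$
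His examples prescribe the number of groups. Here it is free.

**Corollary 3.** Consider $G(n,\Delta/n)$ with $\Delta\to\infty$ and $\Delta=o(n)$. Fix $\gamma>1$, and let $x>1$ solve $(x-1)/\log x=\gamma$. Whp,
$$\max_{\mathcal P}Q_\gamma(\mathcal P)=\frac{2+o(1)}{\log x}\cdot\frac{\log\Delta}{\Delta}.$$
After $o(n)$ nodes are deleted, every maximizer has $(\frac12h(x)+o(1))\Delta/\log\Delta$ groups of asymptotically equal size. Every maximizer also gives $\gamma_{\rm new}=\gamma+o(1)$.

So approximate stationarity of this update is not by itself evidence of community structure.

## 5. Conclusion

### 5.1. Key findings

The diagonal of the sum of squared adjacency matrices acts as a hidden resolution parameter, and its effect does not average out over layers. Above an explicit per-layer density it leaves communities intact. Below that density it shatters them into a number of groups that grows like $T/\log T$. The debiasing already used for spectral clustering should therefore also be applied to the modularity.

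### 5.2. Limitations and future works

Theorem 2 counts groups after deleting $o(n)$ nodes. For the literal number of groups it gives only a lower bound, since the deleted nodes may form further groups. We have not treated the critical case $\gamma_{aa}=1$, layers of diverging degree, or degree correction. Our results concern global maximizers, and local search may produce a different number of groups.

## Appendix A. Proofs

The proofs use Lemmas 4 and 5, which are proved in Appendix B from the definitions below.

**Wedges.** A *potential edge* is a pair $(l,\{i,j\})$. A set $\alpha$ of potential edges is *present* if all its members are edges, and $p_\alpha$ is the probability of this event. Such sets are *disjoint* if they share no potential edge.

A *wedge* is a set $\{(l,\{i,v\}),(l,\{j,v\})\}$ with $i,j,v$ distinct. It has *center* $v$ and *ends* $ij$. For $i\neq j$, $S(i,j)$ counts the present wedges with ends $ij$. Hence
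$$\mu_{ij}:=\mathbb ES(i,j)=\frac\Delta n\big(\Sigma_{\ell(i)\ell(j)}+o(1)\big),\qquad\mu_{ij}\le\frac\Delta n.\tag{A.1}$$
For a set $H$ of node pairs, an *$H$-wedge* is a wedge with ends in $H$. We write $S(H)$ and $\mu(H)$ for the sums of $S(i,j)$ and $\mu_{ij}$ over $H$. A family, or a single node set, is identified with its set of pairs.

A *clash* of $H$ is a pair of distinct $H$-wedges sharing a potential edge, viewed as a set of three potential edges. If each node lies in at most $t$ pairs of $H$, then each potential edge lies in at most $2t$ $H$-wedges. Therefore
$$\sum_{\text{clashes }\alpha}p_\alpha\le T\binom n2\binom{2t}2\rho^3\le\Delta t^2\rho.\tag{A.2}$$
Note also that $s_0\rho=O(L/\Delta)=o(1)$.

Let $\Lambda=\lceil L/\sqrt{\log L}\rceil$. A present wedge is *light* if its center has degree at most $\Lambda$ in its layer, and *heavy* otherwise. Each edge lies in at most $2\Lambda$ light wedges.

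**Degrees.** Two wedges with a common end $i$ are independent unless they share a potential edge. So, for any deterministic set $V$,
$$\mathrm{Var}\sum_{j\in V}S(i,j)=T\cdot O(n^2\rho^2+n^3\rho^3)=O(\Delta).\tag{A.3}$$
The entry $\tilde S(i,i)$ is the total degree of $i$ over all layers. Its mean is $\Delta(\beta_{\ell(i)}/d+o(1))$ and its variance is $O(\Delta)$. Thus $\mathbb Ek_i=\Delta(r_{\ell(i)}+o(1))$, $\mathrm{Var}\,k_i=O(\Delta)$, and whp $2m=n\Delta(\pi'r+o(1))$.

Call $i$ *irregular* if $|k_i-\mathbb Ek_i|>\Delta L^{-1/4}$. For such a node, $k_i+\Delta=O(L^{1/2}(k_i-\mathbb Ek_i)^2/\Delta)$. The sum of $k_i+\Delta$ over irregular nodes therefore has mean $O(nL^{1/2})$, and is $o(nL)$ whp. Pairs containing an irregular node then contribute $o(nL)$ to each sum below. So whp every family satisfies
$$\sum_{ij\in\mathcal R}\frac{k_ik_j}{2m}=\frac\Delta n\sum_{ij\in\mathcal R}\big(P_{\ell(i)\ell(j)}+o(1)\big)+o(nL).\tag{A.4}$$
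Finally, for any fixed symmetric matrix $E$,
$$\frac\Delta n\sum_{ij\in\mathcal R}E_{\ell(i)\ell(j)}=\frac{s_0L}2\sum_{G\in\mathcal R}z_G'Ez_G+O(\Delta)=\frac{n\Delta}2\sum_{G\in\mathcal R}y_G'Ey_G+O(\Delta),\tag{A.5}$$
and $\Delta=o(nL)$.

**Proof of Lemma 1.** By Lemma 5, the groups of size at least $Ls_0$ have total weight at most $\mu(\mathcal P)+o(n\Delta)$.

Merge the smaller groups into sets of size at most $2Ls_0$, all but one of size at least $Ls_0$. This can only increase their weight. Lemma 5, applied to these sets after enlarging the exceptional one, bounds their total weight by $O(nL^2)=o(n\Delta)$.

Hence $S(\mathcal P)\le\mu(\mathcal P)+o(n\Delta)$ for all partitions. For a deterministic partition, (A.3) gives $\mathbb E|S(\mathcal P)-\mu(\mathcal P)|=O(n\sqrt\Delta)$. Both claims now follow from (A.1), (A.4) and (A.5). ∎

**Proof of Theorem 1.** The entry $\Gamma_{ab}$ has the sign of $1-\gamma_{ab}$, and
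$$F(\mathcal P)=\sum_{a,b}\Gamma_{ab}\sum_{G\in\mathcal P}y_{Ga}y_{Gb}.$$

(a) For later use, assume only that $\gamma_{ab}>1$ for $a\ne b$ and that $\gamma_{aa}\neq1$ for all $a$. Compare $\hat{\mathcal P}$ with the partition consisting of the communities $\mathcal C_a$, $a\in I$, and singletons elsewhere. In case (a) this is the true partition. Lemma 1 gives
$$F(\hat{\mathcal P})\ge\sum_{a\in I}\Gamma_{aa}\pi_a^2-o(1).$$
The entries $\Gamma_{aa}$ with $a\in I$ are positive, and all other entries are negative. It follows that $\sum_Gy_{Ga}^2=\pi_a^2-o(1)$ for $a\in I$, and $\sum_Gy_{Ga}y_{Gb}=o(1)$ for $a\ne b$. Since $\sum_Gy_{Ga}^2\le(\pi_a+o(1))\max_Gy_{Ga}$, we conclude that
$$\text{for each }a\in I,\text{ some group of }\hat{\mathcal P}\text{ differs from }\mathcal C_a\text{ in }o(n)\text{ nodes.}\tag{A.6}$$
When $I=[K]$, this is consistency.

(b) Start from the true partition. If $\Gamma_{aa}<0$, halving $\mathcal C_a$ increases $F$ by $|\Gamma_{aa}|\pi_a^2/2+o(1)$. If $\Gamma_{ab}>0$, merging $\mathcal C_a$ and $\mathcal C_b$ increases $F$ by $2\Gamma_{ab}\pi_a\pi_b+o(1)$. On $\varepsilon$-correct partitions, $F$ is within $O(\varepsilon)$ of its value at the truth. The claim follows from Lemma 1 for small $\varepsilon$.

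(c) Let $F_t$ be the maximum of $\sum_{j\le t}y_j'\Gamma y_j$ over nonnegative vectors with sum $\pi$. By Lemma 1, the maximum of $W$ over partitions with at most $t$ groups is $\frac{n\Delta}2(F_t+o(1))$.

Take $a$ with $\Gamma_{aa}<0$. In an optimal decomposition, choose a vector with positive $a$-th coordinate, and move half of that coordinate to a new vector. Every entry in row $a$ of $\Gamma$ is negative, so the sum strictly increases. Thus $F_{K_C}>F_{K_C-1}$. ∎

**Proof of Lemma 2.** Part (b) follows from Lemma 5, (A.1), (A.4) and (A.5).

For (a), give a wedge with ends $ij$ the weight $w_{ij}=1/\min(f_{\ell(i)},f_{\ell(j)})$. At most $2^ne^{vL}$ admissible families cover exactly $v$ nodes. Apply Lemma 4, Markov's inequality and a union bound. With probability at least $1-(n+1)2^ne^{-2n}$, for every admissible $\mathcal R$, every collection of disjoint present $\mathcal R$-wedges has weight at most
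$$\sum_{ij\in\mathcal R}(e^{w_{ij}}-1)\mu_{ij}+L\|\mathcal R\|+2n.$$

Now apply the same argument to the clashes of $\mathcal R$, each with weight $L/2$. By (A.2), the exponent in Lemma 4 is at most $\sqrt\Delta\cdot\Delta(Ls_0)^2\rho=o(n)$. So whp no admissible family has more than $3n$ disjoint present clashes.

Fix a maximal collection of disjoint present clashes of $\mathcal R$. It uses at most $9n$ edges. By maximality, the present $\mathcal R$-wedges avoiding these edges are pairwise disjoint. By Lemma 5(a), the remaining present $\mathcal R$-wedges number at most $18\Lambda n+n=o(nL)$. Hence whp every admissible family satisfies
$$\sum_{ij\in\mathcal R}w_{ij}S(i,j)\le\sum_{ij\in\mathcal R}(e^{w_{ij}}-1)\mu_{ij}+L\|\mathcal R\|+o(nL).$$

Apply this inequality to the restriction of $\mathcal R$ to $\{i:f_{\ell(i)}>t\}$, which is again admissible, and integrate over $0<t<\max_af_a$. A pair $ij$ belongs to the restriction for an interval of length $1/w_{ij}$, and a node $i$ for an interval of length $f_{\ell(i)}$. We obtain
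$$S(\mathcal R)\le\sum_{ij\in\mathcal R}\phi\big(\min(f_{\ell(i)},f_{\ell(j)})\big)\mu_{ij}+s_0L\sum_{G\in\mathcal R}f'z_G+o(nL).\tag{A.7}$$
Subtracting (A.4), and using (A.1) and (A.5), gives (a). ∎

**Proof of Lemma 3.** Fix $a\in J$ and $\varepsilon\in(0,1)$, and write $x=x_a$. If $|V|<\varepsilon n$, singletons achieve the claimed value up to $g_a\varepsilon nL$. So fix $V\subseteq\mathcal C_a$ with $|V|\ge\varepsilon n$. All estimates below are uniform in $V$.

Put $s=\lfloor z_a^*s_0\rfloor$, $q=\lfloor|V|/s\rfloor$ and $N=qs$. Fix $N$ nodes of $V$, and let $\mathfrak S$ be the set of their partitions into $q$ labeled groups of size $s$. The mean $\mu_{ij}$ is the same for all pairs in $\mathcal C_a$, so $\mu:=\mu(\sigma)$ does not depend on $\sigma\in\mathfrak S$. We have
$$h(x)\mu=(1+o(1))NL,\qquad\log q=(1+o(1))L,\qquad q=o(N),\qquad N=o(\mu).\tag{A.8}$$
Let $\mathcal I_\sigma$ be the set of present $\sigma$-wedges that share no edge with any other present $\sigma$-wedge. Put $X_\sigma=|\mathcal I_\sigma|$.

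*Step 1: a lower bound on the exponential moment.* For a $\sigma$-wedge $\alpha$, let $U(\alpha)$ be the union of all $\sigma$-wedges sharing a potential edge with it, including $\alpha$. Then $|U(\alpha)|\le4s$. Say that a $\sigma$-wedge *conflicts* with $\alpha$ if it meets $U(\alpha)$. This relation is symmetric. The wedges conflicting with $\alpha$ have total probability at most $8s^2\rho^2=o(1)$.

Suppose $\alpha_1,\dots,\alpha_t$ are pairwise non-conflicting. They all lie in $\mathcal I_\sigma$ if they are present and the other potential edges of $\bigcup_jU(\alpha_j)$ are absent. Choosing the wedges one at a time gives
$$\mathbb E\binom{X_\sigma}{t}\ge(1-\rho)^{4st}\,\frac{(\mu-8ts^2\rho^2)^t}{t!},\qquad t=\lfloor(x-1)\mu\rfloor.$$
Since $x^{X_\sigma}\ge(x-1)^t\binom{X_\sigma}t$ and $s\rho\to0$, Stirling's formula yields
$$\mathbb Ex^{X_\sigma}\ge\exp\big((x-1)\mu-o(\mu)\big).\tag{A.9}$$

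*Step 2: flat partitions.* A *coarse refinement* of $\sigma$ is a family whose sets have size at least $\varepsilon s$ and each lie within a group of $\sigma$. There are at most $(1+1/\varepsilon)^N=e^{o(\mu)}$ of them, and $\sigma$ is one. Let $X_\sigma(\mathcal R)$ count the $\mathcal R$-wedges in $\mathcal I_\sigma$. Call $\sigma$ *flat* if
$$|X_\sigma(\mathcal R)-x\mu(\mathcal R)|\le\varepsilon\mu\quad\text{for every coarse refinement }\mathcal R.$$

Let $\theta_0=\min(\log x,\varepsilon/(2x))$ and $\theta=\pm\theta_0$. Apply Lemma 4 with weight $\log x+\theta$ on $\mathcal R$-wedges and $\log x$ on the other $\sigma$-wedges. The members of $\mathcal I_\sigma$ are disjoint, so
$$\mathbb E\Big[x^{X_\sigma}e^{\theta(X_\sigma(\mathcal R)-x\mu(\mathcal R))}\Big]\le\exp\big((x-1)\mu+x(e^\theta-1-\theta)\mu(\mathcal R)\big)\le\exp\big((x-1)\mu+\theta_0\varepsilon\mu/2\big).$$
The event that a given $\mathcal R$ violates flatness therefore contributes at most $2\exp((x-1)\mu-\theta_0\varepsilon\mu/2)$ to $\mathbb Ex^{X_\sigma}$. Put $Y_\sigma=x^{X_\sigma}\mathbb 1(\sigma\text{ is flat})$. Summing over $\mathcal R$ and using (A.9),
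$$\mathbb EY_\sigma\ge\exp\big((x-1)\mu-o(\mu)\big).\tag{A.10}$$

*Step 3: the second moment.* For $\sigma,\tau\in\mathfrak S$, let $\mathcal R$ consist of the intersections of a group of $\sigma$ with a group of $\tau$ that have size at least $\varepsilon s$. Put $v(\sigma,\tau)=\|\mathcal R\|$. Let $H$ be the set of pairs lying in $\sigma$ or in $\tau$. For an $H$-wedge $\alpha$ with ends $ij$, set
$$c_\alpha=\mathbb 1(ij\in\sigma)+\mathbb 1(ij\in\tau)-\mathbb 1(ij\in\mathcal R)\in\{1,2\}.$$
If $\sigma$ is flat, then
$$X_\sigma+X_\tau\le x\mu(\mathcal R)+\varepsilon\mu+\sum_{\alpha\in\mathcal I_\sigma\cup\mathcal I_\tau}c_\alpha.$$

Each edge lies in at most two members of $\mathcal I_\sigma\cup\mathcal I_\tau$. Take a maximal disjoint collection of clashes formed by these members. Each chosen clash meets at most six members. The members meeting no chosen clash are pairwise disjoint. So we may apply Lemma 4 with weight $c_\alpha\log x$ on the $H$-wedges and $12\log x$ on the clashes of $H$.

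By (A.2), the clashes contribute $O(\Delta s^2\rho)=o(\mu)$ to the exponent. Wedges with $c_\alpha=2$ have their ends in intersections of size below $\varepsilon s$, so their total probability is at most $\varepsilon\mu$. Since $x^2-1=2(x-1)+(x-1)^2$,
$$\sum_\alpha(x^{c_\alpha}-1)p_\alpha\le(x-1)\big(2\mu-\mu(\mathcal R)\big)+(x-1)^2\varepsilon\mu.$$
With $C=\log x+(x-1)^2$, it follows that
$$\mathbb EY_\sigma Y_\tau\le\exp\big(2(x-1)\mu+h(x)\mu(\mathcal R)+C\varepsilon\mu+o(\mu)\big).$$
Moreover $\mu(\mathcal R)\le\mu\,v(\sigma,\tau)/N$, so (A.8) gives $e^{h(x)\mu(\mathcal R)}\le q^{v(\sigma,\tau)}e^{o(\mu)}$.

Given $\sigma$, a partition $\tau$ with $v(\sigma,\tau)=v$ is determined by $\mathcal R$, the $\tau$-labels of its at most $q/\varepsilon$ sets, and the labels of the other $N-v$ nodes. By (A.8), there are at most $q^{N-v}e^{o(\mu)}$ such partitions. Also $|\mathfrak S|=N!/(s!)^q\ge(q/e)^N$. Hence $\sum_\tau q^{v(\sigma,\tau)}\le|\mathfrak S|e^{o(\mu)}$.

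Let $Z=\sum_\sigma Y_\sigma$. By (A.10) and the Cauchy–Schwarz inequality,
$$\mathbb P(\text{some }\sigma\text{ is flat})\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\exp\big(-C\varepsilon\mu-o(\mu)\big).\tag{A.11}$$

*Step 4: concentration.* We use Talagrand's inequality in the following form (Alon and Spencer, 2016, Theorem 7.7.1). Let $\nu$ be a function of independent variables that changes by at most $1$ when one variable changes. Suppose that, for each positive integer $b$, the event $\nu\ge b$ can always be certified by at most $2b$ variables. Then for $u>0$,
$$\mathbb P(\nu\le b-u)\,\mathbb P(\nu\ge b)\le e^{-u^2/(8b)}.$$

Let $\nu$ be the largest number of disjoint present $\sigma$-wedges, maximized over $\sigma\in\mathfrak S$. It satisfies both hypotheses. A flat partition gives $\nu\ge b:=\lfloor(x-\varepsilon)\mu\rfloor$. Taking $u=4\sqrt{xC\varepsilon}\,\mu$ and using (A.11), we get
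$$\mathbb P(\nu\le b-u)\le\exp\big(-C\varepsilon\mu+o(\mu)\big).$$

Since $\mu$ has order $nL$, we can take a union bound over all $2^n$ choices of $V$. So whp each $V$ admits a partition $\sigma$ with $S(\sigma)\ge(x-O(\sqrt\varepsilon))\mu$. By (A.1) and (A.4), its penalty is $\gamma_{aa}\mu+o(nL)$. Make the unused nodes singletons. By (2) and (A.8), the resulting partition has
$$W\ge g_aL|V|-O(\sqrt\varepsilon)nL-o(nL).$$
Letting $\varepsilon\to0$ sufficiently slowly proves the lemma. ∎

**Proof of Theorem 2.** Let $\hat{\mathcal P}$ be a maximizer, and set aside the groups given by (A.6). The other groups contain at most $\xi^2n$ nodes with labels in $I$, for some $\xi=o(1)$. Discard every group in which such nodes form a fraction above $\xi$. This removes at most $\xi n$ nodes. Each group $G$ in the remaining family $\mathcal Q$ satisfies $\sum_{a\in I}z_{Ga}\le\xi|z_G|$.

Let $\mathcal R\subseteq\mathcal Q$. Repartition the nodes it covers, using Lemma 3 in each community of $J$ and singletons elsewhere. This cannot improve $\hat{\mathcal P}$. With $g_*=\min_{a\in J}g_a$, we obtain
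$$W(\mathcal R)\ge s_0L\sum_{G\in\mathcal R}g'z_G-o(nL)\ge g_*L\|\mathcal R\|-o(nL).\tag{A.12}$$
We now show that several subfamilies of $\mathcal Q$ cover only $o(n)$ nodes.

*Small groups.* Put $f_1=g_*/4$ and $\delta=f_1/\phi(f_1)$. Let $\mathcal R$ consist of the groups of size below $\delta s_0$. Merge them into sets of size at most $2\delta s_0$, all but one of size at least $\delta s_0$. The merged family is admissible and has mean weight at most $\delta L\|\mathcal R\|$. By (A.7) with $f\equiv f_1$,
$$W(\mathcal R)\le S(\mathcal R)\le\tfrac12g_*L\|\mathcal R\|+o(nL).$$
By (A.12), $\|\mathcal R\|=o(n)$.

*Large groups.* We have $\Gamma_{ab}<0$ for $a,b\in J$, and $\phi(t)\to1$ as $t\to\infty$. Choose $f_2$ and $c_0>0$ such that $\phi(f_2)\Sigma_{ab}-P_{ab}\le-4c_0$ for all $a,b\in J$. For $f\equiv f_2$ and $G\in\mathcal Q$,
$$\Psi_f(z_G)+o(|z_G|^2)\le f_2|z_G|-c_0|z_G|^2.$$
This is nonpositive when $|z_G|\ge M:=f_2/c_0$. By Lemma 2(a), the groups with size between $Ms_0$ and $Ls_0$ have total $W$ at most $o(nL)$. By Lemma 2(b), so do the larger groups. By (A.12), all these groups cover $o(n)$ nodes. This proves (a).

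*Medium groups.* Assume the condition in (b), and let $\mathbf e_a$ be the coordinate vectors. Let $z\ge0$ be nonzero, supported on $J$, and different from every $z_a^*\mathbf e_a$. We claim that $\Psi_f(z)<g'z$ for some $f$.

Start with $f_a=g_a$ on $J$ and $f_a=1$ on $I$. By (3),
$$\Psi_f(z)-g'z=\sum_{a<b;\ a,b\in J}\big(\max(\gamma_{aa},\gamma_{bb})\Sigma_{ab}-P_{ab}\big)z_az_b\le0.\tag{A.13}$$
The inequality is strict if $z$ has two positive coordinates. If $z=z_a\mathbf e_a$, then at this $f$,
$$\frac{\partial\Psi_f(z)}{\partial f_a}=z_a-\tfrac12h(x_a)\Sigma_{aa}z_a^2=z_a(1-z_a/z_a^*)\ne0.$$
A small change in $f_a$ then proves the claim.

Fix $\zeta>0$. Consider the vectors $z\ge0$ supported on $J$, with $\delta\le|z|\le M$, at distance at least $\zeta/2$ from every $z_a^*\mathbf e_a$. They form a compact set. By the claim, it is covered by finitely many open sets, on each of which some fixed $f$ and $c_1>0$ give $\Psi_f(z)\le g'z-c_1|z|$.

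For large $n$, these open sets contain $z_G$ for every $G\in\mathcal Q$ with $\delta\le|z_G|\le M$ whose vector is at distance at least $\zeta$ from every $z_a^*\mathbf e_a$. The groups of this kind falling in one open set form an admissible family $\mathcal R$. Lemma 2(a) and (A.12) give $c_1L\|\mathcal R\|\le o(nL)$.

Let $\zeta\to0$ slowly. Apart from groups covering $o(n)$ nodes, each $G\in\mathcal Q$ has $z_G=z_a^*\mathbf e_a+o(1)$ for some $a\in J$. Deleting its nodes outside $\mathcal C_a$ removes $o(n)$ nodes in total. The number of groups in $\mathcal C_a$ is then $(1+o(1))\pi_an/(z_a^*s_0)$. This proves (b).

Finally, let $I=\emptyset$, so that $\mathcal Q=\hat{\mathcal P}$. Lemma 3 gives the lower bound on $\max W$. For the upper bound, add the estimates for small and large groups to Lemma 2(a) with $f=g$ for the medium groups, and use (A.13). ∎

**Proof of Corollary 1.** Direct computation gives $d^2\Sigma_{aa}=c^2(1+(K-1)\lambda^2)$, $d^2\Sigma_{ab}=c^2(1-\lambda^2)$ for $a\ne b$, and $d^2P_{ab}=c^2+c$ for all $a,b$. Hence
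$$\gamma_{aa}=\frac{1+1/c}{1+(K-1)\lambda^2},\qquad\gamma_{ab}=\frac{1+1/c}{1-\lambda^2}>\max(1,\gamma_{aa})\quad(a\neq b).$$
Apply Theorems 1 and 2. ∎

**Proof of Corollary 2.** The condition $d>0$ entered Lemma 1 and Theorem 1 only through the diagonal of $\tilde S$. Both therefore hold for $Q^\circ$, with $r=\Sigma\pi$.

The strict Cauchy–Schwarz inequality gives $(\mathbf e_a'\Sigma\pi)^2<\Sigma_{aa}\,\pi'\Sigma\pi$, that is, $\gamma_{aa}^\circ<1$. We also have $\Gamma\pi=0$. For $K=2$, this and $\Gamma_{11}>0$ force $\Gamma_{12}<0$. ∎

**Proof of Corollary 3.** In the preceding proofs, let $S$ be the adjacency matrix, replace wedges by single potential edges, and multiply the penalty by $\gamma$. Then (A.1), (A.3) and (A.4) hold with $K=1$, $\Sigma=1$ and $P=\gamma$. There are no clashes, and we declare every edge light. Step 1 of Lemma 3 is replaced by the identity
$$\mathbb Ex^{X_\sigma}=\big(1+(x-1)\Delta/n\big)^{n\mu/\Delta},$$
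which gives (A.9) because $\Delta=o(n)$. All other steps are unchanged.

This yields the group sizes and $\max W=(1+o(1))nL/\log x$. Since $m=(1+o(1))n\Delta/2$ and $Q_0=o(L/\Delta)$ whp, the formula for $Q^*_\gamma:=\max Q_\gamma$ follows.

For a maximizer at resolution $\gamma$ and any fixed $\tilde\gamma>1$, we have $Q^*_{\tilde\gamma}\ge Q^*_\gamma-(\tilde\gamma-\gamma)\,\mathrm{tax}$. Now $\Delta Q^*_\gamma/(2L)\to\phi^{-1}(\gamma)$ in probability, and by (3) this limit has derivative $-1/h(x)$. Letting $\tilde\gamma$ approach $\gamma$ from both sides gives
$$\mathrm{tax}=\frac{(2+o(1))L}{\Delta\,h(x)},\qquad\mathrm{cov}=Q^*_\gamma+\gamma\,\mathrm{tax}=(x+o(1))\,\mathrm{tax}.$$
Thus $\omega_{\rm in}\to x$, $\omega_{\rm out}\to1$ and $\gamma_{\rm new}\to(x-1)/\log x=\gamma$. ∎

## Appendix B. Two useful lemmas

The first lemma is a weighted form of the disjointness bounds of Erdős and Tetali (1990) and Janson (1990).

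**Lemma 4.** Consider a finite indexed collection of nonempty sets $\alpha$ of potential edges, with weights $w_\alpha\ge0$. Let
$$\Xi=\sum_{\mathcal F}\prod_{\alpha\in\mathcal F}(e^{w_\alpha}-1),\qquad\nu_w=\max_{\mathcal F}\sum_{\alpha\in\mathcal F}w_\alpha,$$
where $\mathcal F$ ranges over subcollections of pairwise disjoint present sets. Then
$$\mathbb Ee^{\nu_w}\le\mathbb E\,\Xi\le\exp\Big(\sum_\alpha(e^{w_\alpha}-1)p_\alpha\Big).$$

*Proof.* Summing only over the subcollections of a maximizing $\mathcal F$ gives $\Xi\ge e^{\nu_w}$. Disjoint sets are present independently, so $\mathbb E\,\Xi\le\prod_\alpha(1+(e^{w_\alpha}-1)p_\alpha)$. ∎

**Lemma 5.** Suppose $n\rho=O(1)$, $\Delta\to\infty$ and $s_0\to\infty$. Whp the following hold.

(a) There are at most $n$ heavy wedges.

(b) Every node set $G$ with $|G|\ge Ls_0$ has at most $\mu(G)+o(\Delta|G|^2/n)$ light $G$-wedges.

*Proof.* (a) The expected number of heavy wedges is at most
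$$nT\sum_{j>\Lambda}\frac{j^2(n\rho)^j}{j!}\le n\Delta\,e^{-(1-o(1))\Lambda\log\Lambda}=o(n).$$

(b) Fix $\varepsilon>0$. Let $N_G$ be the number of light $G$-wedges, and put $t=\lfloor N_G/(4\Lambda)\rfloor$. A light wedge meets at most $4\Lambda$ light wedges, including itself. Choosing wedges one at a time therefore gives at least $(4\Lambda)^j\binom tj$ collections of $j$ disjoint light $G$-wedges.

Apply Lemma 4 to the $G$-wedges with $e^{w_\alpha}-1=\varepsilon/(4\Lambda)$. Then $\Xi\ge(1+\varepsilon)^t$ and $\mathbb E\,\Xi\le e^{\varepsilon\mu(G)/(4\Lambda)}$.

For $v\ge Ls_0$, there are at most $(en/v)^v\le e^{vL}$ sets of size $v$. By Markov's inequality and a union bound, whp every $G$ with $|G|\ge Ls_0$ satisfies
$$t\log(1+\varepsilon)\le\frac{\varepsilon\mu(G)}{4\Lambda}+2L|G|.$$
Hence $N_G\le(1+\varepsilon)\mu(G)+O_\varepsilon(\Lambda L|G|)$. The last term is $o(\Delta|G|^2/n)$, because $\Delta|G|/n\ge L^2$ and $\Lambda=o(L)$. Since $\mu(G)\le\Delta|G|^2/n$, letting $\varepsilon\to0$ slowly proves (b). ∎
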